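\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{How One Telescoping Sum Yields Gradient Learning\\ in Self-Assembling Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\par\noindent
Liao, Ziyin, Gan, Cheung, Harnett and Poggio proved that networks of
Self-Assembling Motifs (SAM) perform stochastic gradient descent with a matrix
learning rate, up to a remainder controlled by two alignment errors. Their
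proof pulls the feedback signal into the forward stream through pseudoinverses.
We give a shorter proof that sends the gradient into the feedback stream
instead. One telescoping sum then gives the remainder exactly, with one term
for each alignment error. Nothing is inverted, so the full-rank hypothesis can
be dropped, and the resulting bound is attained at every depth. When the rank
hypothesis does hold, the same sum also gives the published estimates with
their original constants.

\medskip
\noindent\textbf{Significance}\par\noindent
A feedback population can teach a forward network without holding a
recoverable copy of its gradient. A linear image of the gradient is enough,
provided that it is read out by the transposed map. This observation shortens
the theory of self-assembled gradient learning and extends it to narrow
feedback streams and to cross-connections of any rank.

\medskip
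\noindent\textbf{Keywords:} Biological learning $|$ Credit assignment $|$
Preconditioned gradient descent $|$ Error propagation

\section{Introduction}

Any account of gradient learning in the brain has to say how a synapse far from
the output receives a useful teaching signal. Many models supply a feedback
network whose neurons are paired with those of the forward network
\cite{kolen1994,lillicrap2016,akrout2019}. The Self-Assembling Motif (SAM) of
Liao et al.\ \cite{liao2026} does without this pairing. Its forward
(\emph{upstream}) and feedback (\emph{downstream}) pathways may differ in width,
and they communicate through plastic matrices $V$ and $\bar V$. The main theorem
of \cite{liao2026} says that the local update of the forward weights is a
preconditioned step of stochastic gradient descent (SGD), plus weight decay,
plus a remainder controlled by the misalignment of the pathways.

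The obstacle to proving this is that the gradient $g$ and the downstream
activity $\bar a$ lie in different spaces. Liao et al.\ compare them upstream,
through the pseudoinverse $V^+$. This requires full column rank. It also
introduces a third chain of operators between backpropagation and the circuit,
with a projector at every layer. Both real pathways must be compared with that
chain, and the part of $\bar a$ discarded by $V^+$ must be restored at the end.

The learning rule, however, uses only $\bar V\bar a$, and the theorem compares
this with $-\bar VVg$. It is therefore enough to compute the downstream vector
$\bar a+Vg$. We show that this vector is a telescoping sum whose terms are the
alignment errors themselves. Substituting it into the learning rule proves the
theorem, with no assumption on ranks or widths.

\section{Related Work}

The circuit was introduced in \cite{liao2024}. The two alignment errors and the
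theorem treated here are taken from \cite{liao2026}, which contains the only
earlier proof of that theorem known to us. We use the numbering of its arXiv
version. The relevant literature falls into two groups.

\subsection{Gradient learning through a separate feedback stream}

Feedback alignment uses fixed random feedback weights \cite{lillicrap2016}.
Kolen and Pollack observed that two matrices with the same increments and the
same decay approach each other \cite{kolen1994,akrout2019}. Liao et al.\ apply
this observation to $V$ and $\bar V^\top$, and our Step~P3 repeats their
one-line calculation. Ziyin, Chuang and Poggio \cite{ziyin2025} derive matrix
learning rates in more general circuits from stationarity of the instructive
synapses, a hypothesis not made here. Huh's commentary \cite{huh2026} discusses
the growth of routing errors with depth and the low rank of the learned
preconditioner, without giving proofs.

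\subsection{Telescoping arguments}

Writing a global error as a sum of transported local errors is classical. In
numerical analysis it is called Lady Windermere's fan \cite{hairer1993}.
Liao et al.\ also telescope, once in a product-difference lemma and once in an
induction with an accumulated residual. Our contribution is the choice of
quantity to telescope, which makes a single cancellation sufficient.
Table~\ref{tab:compare} lists what this removes.

\section{Results}

\subsection{Two streams and their local rules}

\paragraph{Notation.}
Layers are numbered $0,\dots,L$. Layer $k$ has $d_k$ upstream and $\bar d_k$
downstream neurons, with $\bar d_L=d_L$. For $0\le k<L$ the weights are
\[
W^k\in\R^{d_{k+1}\times d_k},\quad
\bar W^k\in\R^{\bar d_k\times\bar d_{k+1}},\quad
V^k\in\R^{\bar d_k\times d_k},\quad
\bar V^k\in\R^{d_{k+1}\times\bar d_{k+1}}.
\]
As in \cite{liao2026}, the readout connection is held at $\bar V^{L-1}=I$. We
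also put $V^L:=I$. Norms are Euclidean for vectors and spectral for matrices.
Empty sums are zero and empty products are identities.

On a sample $x$, the upstream computes $h^0=x$, $a^k=D_u^kh^k$ and
$h^{k+1}=W^ka^k$. The gate is $D_u^k=\diag(\mathbf 1_{h^k>0})$ in hidden layers,
and $D_u^0$ and $D_u^L$ are identities. For a loss $F$, let
$g^L=\nabla F(h^L)$. The backpropagated gradients and the downstream activities
satisfy
\begin{align}
g^k&=T^kg^{k+1}, & T^k&:=D_u^k(W^k)^\top, \label{eq:g}\\
\bar a^k&=\bar S^k\bar a^{k+1},\quad \bar a^L=-g^L,
 & \bar S^k&:=D_d^k\bar W^k. \label{eq:abar}
\end{align}
The downstream gate $D_d^k$ is any diagonal matrix and may depend on the sample.
With the usual convention that ReLU has derivative zero at zero, the SGD
direction is $\Delta_{\rm sgd}W^k=-\nabla_{W^k}F=-g^{k+1}(a^k)^\top$.

\paragraph{Plasticity.}
The Self-Assembling Learning (SAL) rules that we need are
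\begin{gather}
\Delta_{\rm SAL}W^k=\eta_WD_u^{k+1}\bar V^k\bar a^{k+1}(a^k)^\top-\gamma W^k
 \qquad(0\le k<L),\label{eq:W}\\
\Delta V^k=\eta_V\bar a^k(a^k)^\top-\gamma V^k,\qquad
\Delta\bar V^{k-1}=\eta_{\bar V}a^k(\bar a^k)^\top-\gamma\bar V^{k-1}
 \qquad(0<k<L),\label{eq:V}
\end{gather}
with positive learning rates and decay $\gamma>0$. The rule for $\bar W$ plays
no part in the theorem.

\subsection{Gradient learning needs no rank condition}

\paragraph{Alignment errors.}
With $\B^k:=\bar S^k(\bar V^k)^\top$, the \emph{pathway} and \emph{interstream}
errors are
\begin{equation}\label{eq:errors}
E_p^k:=V^kT^k-\B^k,\qquad E_v^k:=V^k-(\bar V^{k-1})^\top .
\end{equation}
In particular $E_v^L=0$. Fix a layer $\ell\in\{0,\dots,L-1\}$ and write
$m:=\ell+1$ throughout. The downstream carries a signal from layer $k\ge m$ to
layer $m$ by the matrix
\[
\Pi^k:=\bar S^m\cdots\bar S^{k-1},\qquad \Pi^m=I.
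\]
The two parts of the matrix learning rate are
\[
H_D^\ell:=D_u^m\bar V^\ell(\bar V^\ell)^\top D_u^m,\qquad
\widetilde E_{v,D}^\ell:=D_u^m\bar V^\ell E_v^mD_u^m .
\]

\begin{theorem}\label{thm:main}
Let the widths and the ranks of the weight matrices be arbitrary. Fix a sample,
and let $\|E_p^k\|\le\epsilon_p^k$ and $\|E_v^k\|\le\epsilon_v^k$ for
$m\le k<L$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The forward weights are updated by
\begin{equation}\label{eq:main}
\Delta_{\rm SAL}W^\ell
=\eta_W\bigl(H_D^\ell+\widetilde E_{v,D}^\ell\bigr)\Delta_{\rm sgd}W^\ell
-\gamma W^\ell+R^\ell,
\end{equation}
where
\begin{equation}\label{eq:R}
R^\ell=\eta_WD_u^m\bar V^\ell\,r\,(a^\ell)^\top,\qquad
r:=\sum_{k=m}^{L-1}\Pi^kE_p^kg^{k+1}-\sum_{k=m+1}^{L-1}\Pi^kE_v^kg^k .
\end{equation}
Consequently
\begin{equation}\label{eq:bound}
\|R^\ell\|\le\eta_W\|D_u^m\bar V^\ell\|\,\|a^\ell\|
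\Bigl(\sum_{k=m}^{L-1}\epsilon_p^k\|\Pi^k\|\,\|g^{k+1}\|
+\sum_{k=m+1}^{L-1}\epsilon_v^k\|\Pi^k\|\,\|g^k\|\Bigr).
\end{equation}
\item The matrix $H_D^\ell$ is positive semidefinite, and
$\|\widetilde E_{v,D}^\ell\|\le\|\bar V^\ell\|\,\|E_v^m\|$. If $E_p^k=0$ and
$E_v^k=0$ for $m\le k<L$, then $R^\ell$ and $\widetilde E_{v,D}^\ell$ vanish and
$\Delta_{\rm SAL}W^\ell=\eta_WH_D^\ell\Delta_{\rm sgd}W^\ell-\gamma W^\ell$.
\item If $\eta_V=\eta_{\bar V}$, then after $t$ training steps on any samples,
$E_v^k(t)=(1-\gamma)^tE_v^k(0)$ for $1\le k\le L$. Thus $E_v^k\to0$
exponentially for $0<\gamma<2$, and for all $\gamma>0$ in continuous time. In
either case, if $\bar V^\ell$ stays bounded, then $\widetilde E_{v,D}^\ell\to0$,
so the matrix learning rate approaches $H_D^\ell$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the published statement]
Theorem~\ref{thm:main} is Theorem~1 of \cite{liao2026} with the rank hypothesis
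removed and the remainder written out. The boundedness proviso in (c) also
appears in the detailed statement there (SI Theorem~2). That statement bounds
the same matrix $R^\ell$ by an expression involving pseudoinverses.
Theorem~\ref{thm:full} in our Supporting Information (SI) recovers this bound
unchanged, so no part of the published result is lost.
\end{remark}

\noindent\textbf{Why does the sum telescope?}
Backpropagate $g^L$ to layer $k$, cross to the downstream by either $V^k$ or
$(\bar V^{k-1})^\top$, and let the downstream carry the result to layer $m$.
Crossing immediately, at the readout, gives $-\bar a^m$. Crossing at the last
moment, by $V^m$, gives $V^mg^m$. We pass from one route to the other by
alternating two moves. Delaying the crossing by one layer contributes an $E_p$
term, and switching between the two crossings at a layer contributes an $E_v$
term. The total is $\bar a^m+V^mg^m=r$. Lemma~\ref{lem:tel} in the SI is this
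calculation.

\subsection{The remainder bound is attained}

Choose any depth and any $\epsilon_p^k,\epsilon_v^k\ge0$. Let all widths be one,
and take $\ell=0$, $x=W^0=1$, $F(h^L)=h^L$ and $V^k=\bar W^k=D_d^k=1$. For
$0<k<L$ set
\[
\bar V^{k-1}=1+\epsilon_v^k,\qquad W^k=\bar V^k+\epsilon_p^k .
\]
All gates are open and all $g^k$ are positive. Moreover $\Pi^k=1$,
$E_p^k=\epsilon_p^k$ and $E_v^k=-\epsilon_v^k$. Every contribution to $r$ is
therefore nonnegative, and \eqref{eq:bound} is an equality.

\begin{table}[t]
\centering\small
\caption{\textbf{Ingredients of the original proof and their role here.} Step
labels refer to the SI of \cite{liao2026}. The last column concerns only the
recovery of the published constants.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
Ingredient in \cite{liao2026} & Theorem~\ref{thm:main} & Theorem~\ref{thm:full}\\
\midrule
Full rank, pseudoinverses, projectors (I1, I3) & not used & part of the statement\\
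Splice and join identities (I2, I5) & not used & not used\\
Product-difference lemma (I4) & not used & instance of Lemma~\ref{lem:tel}\\
Induction on the intermediate chain (I5) & not used & instance of Lemma~\ref{lem:tel}\\
Component outside the range of $V$ (I6) & not used & one identity\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Under exact alignment, \eqref{eq:errors} reads $V^kT^k=\bar S^kV^{k+1}$. The
cross-connections then intertwine backpropagation with the downstream dynamics,
and $\bar a^k=-V^kg^k$ in every hidden layer. Reading this activity out through
$(V^k)^\top$ multiplies the negative gradient by a Gram matrix, which is why the
learning rate is positive semidefinite.

\textbf{Low-rank routing.}
Liao et al.\ report that $\bar V\bar V^\top$ becomes effectively low-rank during
training. Once the streams are matched, $V$ is then poorly conditioned, and
estimates containing $\|V^+\|$ become weak. The bound \eqref{eq:bound} has no
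such factor. Loss of rank can remove directions from $H_D^\ell$, but it does not
by itself amplify the remainder.

\textbf{What remains conditional.}
Like the original theorem, ours takes the size of the pathway errors as given.
It does not show that plasticity makes $E_p$ small, or that training converges.

\section*{Materials and Methods}

The work is theoretical and uses no data or code. Complete proofs are in SI
Theory. They use only matrix algebra and invoke no result of \cite{liao2026}.

\clearpage
\section*{Supporting Information}
\appendix

\section{Theory}

Lemma~\ref{lem:tel} is the only argument that runs over depth. Evaluated on the
gradients, it gives Theorem~\ref{thm:main} (Steps P1--P3). Evaluated on the
intermediate chain of Liao et al., it gives their constants (Steps P4--P5).

\subsection{Setup}

The sample is fixed, so all gates are fixed matrices. The definitions of
$\B^k$, $\Pi^k$ and $E_v^k$ give
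\begin{equation}\label{eq:shift}
\Pi^k\B^k=\Pi^{k+1}(\bar V^k)^\top,\qquad V^k-E_v^k=(\bar V^{k-1})^\top .
\end{equation}

\subsection{The telescoping identity}

\begin{lemma}\label{lem:tel}
For any matrices $Z^k\in\R^{d_k\times n}$, $m\le k\le L$,
\begin{equation}\label{eq:tel}
V^mZ^m-\Pi^LZ^L
=\sum_{k=m}^{L-1}\Pi^k\bigl(V^kZ^k-\B^kZ^{k+1}\bigr)
-\sum_{k=m+1}^{L-1}\Pi^kE_v^kZ^k .
\end{equation}
\end{lemma}

\begin{proof}
If $m=L$, both sides are zero. Otherwise put
$Y^k:=\Pi^k(\bar V^{k-1})^\top Z^k$. By \eqref{eq:shift}, the right side is
\[
V^mZ^m+\sum_{k=m+1}^{L-1}Y^k-\sum_{k=m}^{L-1}Y^{k+1}=V^mZ^m-Y^L ,
\]
and $Y^L=\Pi^LZ^L$ because $\bar V^{L-1}=I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{P1 (downstream activity).}
Take $Z^k=g^k$ in Lemma~\ref{lem:tel}. By \eqref{eq:g},
$V^kg^k-\B^kg^{k+1}=E_p^kg^{k+1}$, and by \eqref{eq:abar},
$\Pi^Lg^L=-\bar a^m$. Hence
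\begin{equation}\label{eq:key}
\bar a^m=-V^mg^m+r .
\end{equation}

\paragraph{P2 (weight update).}
We have $g^m=D_u^mg^m$, by \eqref{eq:g} and $(D_u^m)^2=D_u^m$ if $m<L$, and
because $D_u^L=I$ if $m=L$. Substituting \eqref{eq:key} into \eqref{eq:W}
therefore gives
\[
\Delta_{\rm SAL}W^\ell
=\eta_W\bigl(D_u^m\bar V^\ell V^mD_u^m\bigr)\Delta_{\rm sgd}W^\ell
-\gamma W^\ell+\eta_WD_u^m\bar V^\ell r(a^\ell)^\top .
\]
Since $V^m=(\bar V^\ell)^\top+E_v^m$, this is \eqref{eq:main}. Taking norms in
\eqref{eq:R} gives \eqref{eq:bound}, proving (a). Part (b) follows from (a),
from $H_D^\ell=(D_u^m\bar V^\ell)(D_u^m\bar V^\ell)^\top$, and from
$\|D_u^m\|\le1$.

\paragraph{P3 (interstream decay).}
Subtract the transpose of the second rule in \eqref{eq:V} from the first. When
$\eta_V=\eta_{\bar V}$, this leaves $\Delta E_v^k=-\gamma E_v^k$. So $E_v^k$ is
multiplied by $(1-\gamma)^t$ in $t$ steps, or by $e^{-\gamma t}$ in continuous
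time. Together with $E_v^L=0$ and the norm bound in (b), this proves (c). \qed

\subsection{The published constants}

The proof of Theorem~\ref{thm:main} is complete. It remains to express the
remainder in the form used in \cite{liao2026}. Suppose that $\ell\le L-2$ and
that $V^m,\dots,V^{L-1}$ have full column rank, so that
$(V^k)^+=((V^k)^\top V^k)^{-1}(V^k)^\top$. Put
\begin{gather*}
Q_k:=I-V^k(V^k)^+,\qquad S^k:=(V^k)^+\B^k,\qquad
\sigma_k:=\prod_{j=k+1}^{L-1}\|S^j\|,\\
J:=T^m\cdots T^{L-1},\qquad R_{\rm chain}:=J-(V^m)^+\Pi^L,
\end{gather*}
and let $M\ge\max_{m\le j<L}\|\bar S^j\|$. In \cite{liao2026}, $J$ and $\Pi^L$
are written $J_{\rm SGD}^\ell$ and $\bar J_{\rm SAM}^\ell$.

\begin{theorem}[The estimates of Liao et al., SI Lemma~2 and SI Theorem~2]
\label{thm:full}
Under these additional hypotheses, the remainder in Theorem~\ref{thm:main}
satisfies
\begin{align}
R^\ell&=\eta_WD_u^m\bigl(\bar V^\ell V^mR_{\rm chain}
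 +(E_v^m)^\top Q_m\Pi^L\bigr)g^L(a^\ell)^\top,\label{eq:oldR}\\
\|R^\ell\|&\le\eta_W\|D_u^m\|\,\|g^L\|\,\|a^\ell\|
 \bigl(\|\bar V^\ell V^m\|\,\|R_{\rm chain}\|+\epsilon_v^m\|\Pi^L\|\bigr),
 \label{eq:oldbound}
\end{align}
and
\begin{equation}\label{eq:chain}
\begin{split}
\|R_{\rm chain}\|\le{}&
\sum_{k=m}^{L-1}\Bigl(\prod_{j=m}^{k-1}\|T^j\|\Bigr)
 \|(V^k)^+\|\,\epsilon_p^k\,\sigma_k\\
&+\|(V^m)^+\|\sum_{k=m+1}^{L-1}M^{k-m}
 \bigl(\epsilon_p^k+\epsilon_v^k\|S^k\|\bigr)\sigma_k .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}[The two bounds]
For $\ell=L-2$ and $\epsilon_v^m=0$, the bound given by
\eqref{eq:oldbound}--\eqref{eq:chain} is at least the bound \eqref{eq:bound}
times the condition number $\|V^m\|\,\|(V^m)^+\|$, because
$\bar V^\ell=(V^m)^\top$ and $\|\bar V^\ell V^m\|=\|V^m\|^2$. For longer chains,
one bound involves the true gradients and the other involves the $S^j$. We do
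not claim that either is always smaller, which is why we prove both.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:full}}

We have $(V^k)^+V^k=I$, and $Q_k$ is the orthogonal projector onto the
orthogonal complement of the range of $V^k$. Thus $\|Q_k\|\le1$, and $Q_kV^k$,
$(V^k)^\top Q_k$ and $(V^k)^+Q_k$ are all zero. Multiplying the definition of
$E_p^k$ on the left by $(V^k)^+$ and by $Q_k$ gives
\begin{equation}\label{eq:split}
(V^k)^+E_p^k=T^k-S^k,\qquad Q_kE_p^k=V^kS^k-\B^k .
\end{equation}

\paragraph{P4 (chain estimate).}
Take $Z^k=S^k\cdots S^{L-1}$, with $Z^L=I$. Apply Lemma~\ref{lem:tel} to the
given circuit, and then to backpropagation itself, which is the circuit with
$\bar S^k=T^k$ and all cross-connections equal to the identity. By
\eqref{eq:split}, the two results are
\begin{align*}
V^mZ^m-\Pi^L&=Q_mE_p^mZ^{m+1}
 +\sum_{k=m+1}^{L-1}\Pi^k\bigl(Q_kE_p^k-E_v^kS^k\bigr)Z^{k+1},\\
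Z^m-J&=-\sum_{k=m}^{L-1}T^m\cdots T^{k-1}(V^k)^+E_p^kZ^{k+1}.
\end{align*}
Now $R_{\rm chain}$ is $(V^m)^+$ times the first line, minus the second line.
The term containing $Q_m$ vanishes. Taking norms, with $\|Z^{k+1}\|\le\sigma_k$
and $\|\Pi^k\|\le M^{k-m}$, gives \eqref{eq:chain}.

\paragraph{P5 (rewriting the remainder).}
This step follows I6 of \cite{liao2026}. By \eqref{eq:key},
\[
r=(V^mJ-\Pi^L)g^L=(V^mR_{\rm chain}-Q_m\Pi^L)g^L .
\]
Also $\bar V^\ell Q_m=(V^m-E_v^m)^\top Q_m=-(E_v^m)^\top Q_m$. Substituting into
\eqref{eq:R} gives \eqref{eq:oldR}, and taking norms gives \eqref{eq:oldbound}.
\qed

\end{document}
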